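# Lifted nonconvex reformulations and a sharp solvable condition for mixed integer quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function with rational coefficients over binary and box constrained variables. Tian and Lu showed that the multiplier of an optimal KKT pair can be found by conic programming when a computable cone certifies that the Lagrangian Hessian $H$ is copositive on the tangent cone. We weaken this hypothesis. For a given symmetric matrix $B$, only $H-B$ needs a certificate, provided that a complementary copositivity inequality holds with a given margin. Their condition is the case $B=0$. Under the weaker condition we compute the optimal value and the multiplier exactly in polynomial time. Next, suppose that $H$ is strictly copositive on the tangent cone with margin $\sigma$, and put $\kappa=\max\{0,-\lambda_{\min}(H)\}/\sigma$. We solve all instances with $\kappa\le 1$ exactly in polynomial time, with no further information. For any fixed $\kappa_0>1$, this is impossible for the instances with $\kappa\le\kappa_0$ unless NP = RP. Unless P = NP, no computable cone certifies all instances with $\kappa\le1$.

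## 1. Introduction

We consider the mixed integer constrained quadratic programming problem (MQP)

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & x_i\in\{0,1\},\ i\in I,\\
& x_i\in[0,1],\ i\in J,
\end{aligned}\tag{1}
$$

where $Q$ is a rational symmetric $n\times n$ matrix, $c$ is a rational vector, and $I,J$ partition $\{1,\dots,n\}$. The problem is NP-hard, so one looks for solvable subclasses.

Let $(x^*,\lambda^*)$ be a KKT pair of (1), let $H=Q+2\Lambda^*$ be the Hessian of the Lagrangian, and let $T$ be the tangent cone of the box at $x^*$. Tian and Lu [22] introduced the *second order strong solvability condition*, which asks that $d^THd>0$ for all nonzero $d\in T$. It makes $x^*$ the only local minimizer of the Lagrangian on the box. The difficulty is to find $\lambda^*$. Their main result [22, Theorems 4.4 and 5.1] obtains $\lambda^*$ from two conic programs if

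$$
\text{the function } x\mapsto (x-x^*)^TH(x-x^*)\text{ belongs to } C, \tag{2}
$$

where $C$ is a computable cone of quadratic functions that are nonnegative on the box.

Lu et al. treated quadratically constrained problems in the same way [14] and constructed adaptive approximating cones [15]. Qiu and Yıldırım [19] described the box constrained instances with an exact RLT or SDP-RLT relaxation, and Khajavirad [11] gave exact semidefinite relaxations for certain sparse instances. These results solve an instance through a convex relaxation without a gap. Other solvable classes restrict the rank of $Q$ [2] or its sparsity pattern [8].

Two further lines of work are close to our method. Penalties that push an inexact semidefinite relaxation towards rank one were studied by Madani et al. [16], who obtain feasible points from suitable initial points, and by Qian and Pan [18]. Anagnostides et al. [3], following work of Lee and Valiant [12], minimize quasar-convex functions by the ellipsoid method, using the Minty inequality $\nabla F(x)^T(x-x^*)\ge0$. That inequality fails as soon as $F$ has two strict local minimizers at vertices with nonzero inward derivatives.

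Our observation is that the Minty inequality can hold for a penalized relaxation even when it fails for $F$ and the relaxation has a gap. The penalized function can be written down without knowing $\lambda^*$. This leads to three results.

1. **A weaker hypothesis than (2).** Let a symmetric matrix $B$ and a margin $\mu>0$ be given. Suppose that, for some $P\succeq0$, (2) holds with $H-B-P$ in place of $H$, and $d^T(P+2B)d\ge\mu\|Bd\|^2$ on $T$. Then $\lambda^*$ and the optimal value can be computed exactly in polynomial time. So can $x^*$, if $T\cap\ker H=\{0\}$ (Theorem 4.2). For $B=0$ this is hypothesis (2).

2. **A sharp threshold.** Under the second order strong solvability condition, define
$$
\kappa=\frac{\max\{0,-\lambda_{\min}(H)\}}{\min\{d^THd: d\in T,\ \|d\|=1\}} .
$$
Thus $\kappa=0$ when $H$ is positive semidefinite. The instances with $\kappa\le1$ can be solved exactly in polynomial time from the data of (1) alone (Theorem 5.2). For each fixed $\kappa_0>1$, those with $\kappa\le\kappa_0$ cannot, unless NP = RP (Theorem 6.3).

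3. **The gain cannot come from a better cone.** Unless P = NP, for every computable cone and every $\kappa_0>0$ there are instances with $\kappa\le\kappa_0$ that violate (2) (Theorem 6.4).

As in [22], these are statements about instances that satisfy the hypotheses. Our algorithms do not test the hypotheses.

Section 2 defines the lifted reformulation and Section 3 the solvable conditions. Section 4 recovers the KKT pair. Section 5 treats the case $\kappa\le1$ and gives examples. Section 6 proves sharpness.

We write $E$ for the identity matrix, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $A\cdot A'=\operatorname{trace}(A^TA')$. The cones of positive semidefinite and of entrywise nonnegative symmetric matrices of order $n+1$ are $S_{n+1}$ and $N_{n+1}$. Size means binary encoding length, and running times refer to the Turing model. A *polynomial size* bound always means a bound by a fixed polynomial in the input size.

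## 2. Lagrangian function and lifted reformulation

The Lagrangian of (1) is $L(x,\lambda)=F(x)+\sum_i\lambda_i(x_i^2-x_i)$. A *KKT pair* consists of a feasible point $x^*$ and a vector $\lambda^*$ such that

$$
(Qx^*+c)_i=\lambda_i^*(1-2x_i^*),\qquad \lambda_i^*x_i^*(1-x_i^*)=0\qquad(i=1,\dots,n),
$$

and $\lambda_i^*\ge0$ for $i\in J$. For such a pair put $\Lambda^*=\operatorname{Diag}(\lambda^*)$ and

$$
H=Q+2\Lambda^*,\qquad V=F(x^*),\qquad T=\{d: d_i\ge0\text{ if }x_i^*=0,\ d_i\le0\text{ if }x_i^*=1\}.
$$

Expanding $L(\cdot,\lambda^*)$ at $x^*$ gives

$$
F(x)=V+\sum_i\lambda_i^*x_i(1-x_i)+\tfrac12(x-x^*)^TH(x-x^*). \tag{3}
$$

So $x^*$ is optimal if $H$ is *copositive on $T$*, that is, if $d^THd\ge0$ for $d\in T$. It is the only optimal solution if $H$ is strictly copositive on $T$.

The KKT equations give $|\lambda_i^*|=|(Qx^*+c)_i|\le\rho$, where $\rho=\max_i(|c_i|+\sum_j|Q_{ij}|)$. Adding $\rho\sum_{i\in I}x_i(1-x_i)$ to $F$ preserves $x^*$, $V$ and $H$, and raises $\lambda_i^*$ by $\rho$ for $i\in I$. The resulting pair is a KKT pair of the purely continuous problem. Our conditions involve only $x^*$ and $H$. *In the algorithms and proofs of Sections 3–5 we therefore assume $I=\emptyset$ and $0\le\lambda_i^*\le\rho$*, with $\rho$ recomputed for the new data.

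**Lemma 2.1.** *Let $H$ be copositive on $T$. Then $V$ and $\lambda^*$ are rational and of polynomial size. Moreover, there is a rational point $x'$ of polynomial size with $x'-x^*\in T\cap\ker H$.*

*Proof.* Let $\mathcal N=\{i:0<x_i^*<1\}$. The polytope

$$
\{x\in[0,1]^n: x_i=x_i^*\ (i\notin\mathcal N),\ (Qx+c)_i=0\ (i\in\mathcal N)\}
$$

contains $x^*$. Let $x'$ be one of its vertices; it has polynomial size. The vector $d=x'-x^*$ is supported on $\mathcal N$, so $\Lambda^*d=0$ and $d^THd=d^TQd=0$.

For $w\in T$ and every real $s$ we have $w+sd\in T$, and hence $w^THw+2s\,w^THd\ge0$. Thus $w^THd=0$. Since $T$ spans $\mathbb R^n$, we get $Hd=Qd=0$. It follows that $|\lambda_i^*|=|(Qx'+c)_i|$, and (3) gives $F(x')=V$. □

We will use two standard facts. First, a rational number of known size can be recovered in polynomial time, by continued fractions, from an approximation with polynomially many correct bits [10, Section 5.1]. We call this *rounding*. Second, a rational quadratic program over a polytope has an optimal solution of polynomial size [24]. Apply this to the simplices that make up $\{d\in T:\|d\|_1=1\}$. It shows that a rational matrix $A$ that is strictly copositive on $T$ satisfies

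$$
d^TAd\ge 2^{-\mathrm{poly}(\mathrm{size}(A))}\|d\|^2\qquad(d\in T). \tag{4}
$$

We identify a symmetric matrix $U$ of order $n+1$ with the function $x\mapsto(1,x^T)U(1,x^T)^T$. Let $C$ be a cone of such functions that are nonnegative on $[0,1]^n$. Regard $Y=(x,X)$, with $X$ symmetric, as a point of $\mathbb R^p$, where $p=n(n+3)/2$. Write $W=X-xx^T$ and define

$$
K_C=\Big\{Y: W\succeq0,\quad X_{ii}\le x_i\ \text{for all } i,\quad U\cdot\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\ge0\ \text{for all }U\in C\Big\}.
$$

This is a compact convex subset of $[-1,1]^p$. Its points have $x\in[0,1]^n$, and it contains $(x,xx^T)$ for every $x\in[0,1]^n$.

We call $C$ (one cone for each $n$) *computable* if $K_C$ has a polynomial-time weak separation algorithm. Given rational $Y$ and $\delta>0$, such an algorithm either asserts that $Y$ is within $\delta$ of $K_C$, or returns $a$ with $\|a\|_\infty=1$ and $a^TY'\le a^TY+\delta$ on $K_C$. Examples are $\{0\}$, $S_{n+1}$, $S_{n+1}+N_{n+1}$, and the RLT cone $C_R$ generated by all products $x_ix_j$, $x_i(1-x_j)$ and $(1-x_i)(1-x_j)$.

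For a symmetric matrix $B$, the *lifted reformulation* is

$$
\min_{Y\in K_C}\ G_B(Y)=\tfrac12Q\cdot X+c^Tx-\tfrac12B\cdot(X-xx^T). \tag{5}
$$

For $B=0$ this is the usual conic relaxation. In general it is nonconvex.

**Lemma 2.2.** *Let $(x^*,\lambda^*)$ be a KKT pair. Put $Y^*=(x^*,x^*x^{*T})$, $d=x-x^*$ and*

$$
R(Y)=\sum_i\lambda_i^*(x_i-X_{ii})+\tfrac12(H-B)\cdot(W+dd^T).
$$

*Then $R$ is affine, $R(Y^*)=0$, and*

$$
G_B(Y)=V+R(Y)+\tfrac12d^TBd,\qquad M(Y):=\nabla G_B(Y)^T(Y-Y^*)=R(Y)+d^TBd. \tag{6}
$$

*Proof.* The matrix $W+dd^T=X-xx^{*T}-x^*x^T+x^*x^{*T}$ is affine in $Y$ and vanishes at $Y^*$. With complementarity, this gives the first two claims. Replacing $xx^T$ by $X$ in (3) yields

$$
\tfrac12Q\cdot X+c^Tx=V+\sum_i\lambda_i^*(x_i-X_{ii})+\tfrac12H\cdot(W+dd^T).
$$

Subtracting $\frac12B\cdot W$ gives the first identity in (6). Differentiating it in the direction $Y-Y^*$ gives the second. □

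## 3. Solvable conditions

Fix a cone $C$, a rational symmetric matrix $B$ and a rational number $\mu>0$.

**Condition 1. (Split solvability condition)** Problem (1) has a KKT pair for which some matrix $P\succeq0$ satisfies:

(a) the function $x\mapsto(x-x^*)^T(H-B-P)(x-x^*)$ belongs to $C$;

(b) $d^T(P+2B)d\ge\mu\|Bd\|^2$ for all $d\in T$.

Neither the pair nor $P$ is assumed known, and no certificate is required for (b). If $B=0$, then (b) is automatic and (a) with $P=0$ is (2). Thus Condition 1 contains the hypothesis $D(x^*,\lambda^*)\in C_{n+1}$ of [22, Theorem 5.1].

**Lemma 3.1.** *Under Condition 1, $d^THd\ge\frac\mu2\|Bd\|^2$ on $T$. For every $Y\in K_C$, with $d=x-x^*$,*

$$
R(Y)\ge\sum_i\lambda_i^*(x_i-X_{ii})\ge0, \tag{7}
$$

$$
M(Y)\ge0,\qquad \tfrac\mu4\|Bd\|^2\le G_B(Y)-V\le M(Y)+\sqrt{nM(Y)/\mu}. \tag{8}
$$

*Proof.* By (a), the matrix $H-B-P$ is copositive on $T$. The first claim then follows from

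$$
H=(H-B-P)+\tfrac12P+\tfrac12(P+2B).
$$

For $Y\in K_C$, (a) also gives $(H-B-P)\cdot(W+dd^T)\ge0$. Since $P\cdot W\ge0$,

$$
R(Y)\ge\sum_i\lambda_i^*(x_i-X_{ii})+\tfrac12d^TPd .
$$

This proves (7). With (6) and (b) it also gives

$$
M(Y)\ge\tfrac12d^T(P+2B)d\ge\tfrac\mu2\|Bd\|^2 .
$$

By (6), $G_B-V=\frac12(R+M)$, which gives the lower bound in (8). Also $G_B-V=M-\frac12d^TBd\le M+\frac12\sqrt n\,\|Bd\|$, which gives the upper bound. □

So (5) has optimal value $V$, and each of its stationary points is a global minimizer. The second condition does not refer to $B$ or $C$.

**Condition 2. (Spectral solvability condition)** Problem (1) has a KKT pair for which some $\sigma>0$ satisfies

$$
H\succeq-\sigma E,\qquad d^THd\ge\sigma\|d\|^2\quad\text{for all }d\in T. \tag{9}
$$

Equivalently, the second order strong solvability condition holds and $\kappa\le1$.

## 4. Conic reformulation and recovery of the KKT pair

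We first explain how (5) is solved. The use of gradient cuts under a Minty inequality is taken from [3]. We prove the version we need, in which no property of $G$ is assumed.

**Lemma 4.1.** *Let $C$ be computable. Given a rational polynomial $G$ of degree at most two on $\mathbb R^p$ and a rational $\varepsilon>0$, one can compute in polynomial time a rational point $\bar Y\in K_C$ with the following property. For every $Y^*\in K_C$ there is $Y\in K_C$ such that*

$$
\nabla G(Y)^T(Y-Y^*)\le\varepsilon\qquad\text{and}\qquad G(\bar Y)\le G(Y).
$$

*In particular, $G(\bar Y)\le\min_{K_C}G+\varepsilon$ when $G$ is affine.*

*Proof.* The $p+1$ points $(x,xx^T)$ with $x\in\{0,\ e_i/2,\ e_i,\ e_i+e_j\ (i<j)\}$ are affinely independent, because a quadratic function vanishing at these $x$ is zero. Hence we can compute a rational center $Y^0$ and radius $r_0\le1$ of a ball inside $K_C$. Let $\Gamma\ge1$ be a rational bound for $\|\nabla G\|$ on $K_C$, and put $\varepsilon_1=\min\{1,\varepsilon/(2\Gamma)\}$.

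Suppose $Z$ is within $\delta$ of $K_C$, where $\delta\le r_0\varepsilon_1/(2p+1)$. By convexity,

$$
Z'=\frac{r_0Z+\delta Y^0}{r_0+\delta}\in K_C,\qquad\text{and}\qquad\|Z'-Z\|\le\varepsilon_1 .
$$

We use the central-cut ellipsoid method [10, Theorem 3.2.1]. Suppose each of its queries is answered by a cut that is valid, within the requested tolerance, for a closed convex set $K'$ in a known ball. Then it returns in polynomial time an ellipsoid that contains $K'$ and has volume below a prescribed threshold. We choose a threshold smaller than the volume of a ball of radius $r_0\varepsilon_1/(2p)$.

Start a list with $Y^0$. At a query $Z$, call the separation algorithm for $K_C$, with $\delta$ as above and at most the requested tolerance. If it returns a cut, pass that cut on. Otherwise add $Z'$ to the list. Stop if $\nabla G(Z')=0$, and otherwise answer with the normalized vector $\nabla G(Z')$. At the end let $\bar Y$ minimize $G$ over the list.

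Suppose that for some $Y^*\in K_C$ every listed point has $\nabla G(Z')^T(Z'-Y^*)>\varepsilon$. Then we did not stop early. Let $K'$ be the set of points of $K_C$ within $\varepsilon_1$ of $Y^*$. For $Y\in K'$,

$$
\nabla G(Z')^T(Y-Z)<2\Gamma\varepsilon_1-\varepsilon\le0 .
$$

So all the cuts were valid for $K'$. But $K'$ contains the image of the inner ball under the homothety with center $Y^*$ and ratio $\varepsilon_1/(2p)$. This contradicts the volume threshold. □

**Algorithm 1.** Recovery of the KKT pair, given $B$ and $\mu$.

Step 1: Apply Lemma 4.1 to $G_B$. Round $G_B(\bar Y)$ and $B\bar x$ to obtain $V$ and $Bx^*$.

Step 2: Find $\tilde x$ with $B\tilde x=Bx^*$, and form $R(Y)=G_B(Y)-V-\frac12(x-\tilde x)^TB(x-\tilde x)$.

Step 3: For each $i$, find by bisection and rounding the largest $s$ such that $R(Y)\ge s(x_i-X_{ii})$ on $K_C$. This number is $\lambda_i^*$.

Step 4: Return a solution of the linear system $(Q+2\Lambda^*)x=\lambda^*-c$, $x\in[0,1]^n$.

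**Theorem 4.2.** *Let $C$ be computable and let Condition 1 hold. Then $x^*$ is a global optimal solution of (1). Algorithm 1 computes $V$ and $\lambda^*$ exactly, in time polynomial in the sizes of $Q,c,B$ and $\mu$. If $T\cap\ker H=\{0\}$, it also returns $x^*$. This is so in particular when $H$ is nonsingular or strictly copositive on $T$.*

*Proof.* By Lemma 3.1, $H$ is copositive on $T$, so $x^*$ is optimal. For the point $x'$ of Lemma 2.1, the same lemma gives $B(x'-x^*)=0$. Hence $V$, $\lambda^*$ and $Bx^*$ are all of polynomial size.

*Steps 1 and 2.* Put $\varepsilon'=\varepsilon+\sqrt{n\varepsilon/\mu}$. By Lemma 4.1 and (8),

$$
0\le G_B(\bar Y)-V\le\varepsilon',\qquad\|B\bar x-Bx^*\|^2\le4\varepsilon'/\mu .
$$

An $\varepsilon$ of polynomial size therefore suffices for rounding. Since $B(\tilde x-x^*)=0$, the function formed in Step 2 is the affine function $R$ of Lemma 2.2.

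*Step 3.* Put $\phi(s)=\min_{K_C}\,[R(Y)-s(x_i-X_{ii})]$. By (7), $\phi(s)\ge0$ for $s\le\lambda_i^*$.

Let $\beta=1+|Q_{ii}|+|B_{ii}|+2\rho$, so that $(H-B)_{ii}\le\beta$. Let $0<\eta\le\frac12$ and $s\ge\lambda_i^*+\eta$, and put $\theta=\eta/(2\beta)\le\frac14$. Take $x=x^*+\theta e_i$ if $x_i^*\le\frac12$, and $x=x^*-\theta e_i$ otherwise. Then $x\in[0,1]^n$ and $x_i(1-x_i)\ge\theta/2$. Evaluating at $(x,xx^T)$ gives

$$
\phi(s)\le(\lambda_i^*-s)x_i(1-x_i)+\tfrac12\beta\theta^2\le-\frac{\eta^2}{8\beta}.
$$

Now compute $\phi(s)$ from above, with error at most $\eta^2/(16\beta)$, by Lemma 4.1. A negative result implies $s>\lambda_i^*$, and a nonnegative result implies $s<\lambda_i^*+\eta$. Bisection on $[0,\rho]$ thus locates $\lambda_i^*$ within $2\eta$. An $\eta$ of polynomial size suffices for rounding.

*Step 4.* The point $x^*$ solves the system, and every solution $x$ has $x-x^*\in T\cap\ker H$. □

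Step 3 is a quantitative primal version of the maximality of $\lambda^*$ found in [22, Lemma 4.3]. Step 4 replaces the local search of [22] by linear programming. This matters for the running time, since finding a local minimizer of a quadratic program is NP-hard in general [1].

**Corollary 1.** *Let $B$ be given. If a KKT pair has $H-B\succeq0$ and $H+B$ strictly copositive on $T$, then (1) can be solved exactly in polynomial time.*

*Proof.* Here $H$ is strictly copositive on $T$, so it has polynomial size by Lemma 2.1. Take $C=\{0\}$ and $P=H-B$. Then (4), applied to $H+B$, supplies a known $\mu$ of polynomial size. □

**Remark 1.** For $B=0$, Corollary 1 is a positive semidefinite condition. For $I=\emptyset$ and $B=Q$, we have $G_B=F$ and the hypothesis is strict copositivity of $Q+\Lambda^*$. That case is an instance of quasar-convex minimization [3]. The matrices $B=tQ$, $0\le t\le1$, interpolate between the two.

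**Remark 2.** The last assertion of Theorem 4.2 needs an assumption on $\ker H$. A solvable subset sum instance $\min_{x\in\{0,1\}^n}(a^Tx-b)^2$ satisfies (2) with $C=S_{n+1}$ and $\lambda^*=0$, and finding $x^*$ is NP-hard.

## 5. Proposed algorithm for the spectral condition and examples

If $\kappa<1$, then Corollary 1 applies with $B=-\tau E$ for a suitable $\tau$. However, the admissible interval for $\tau$ is unknown and may be exponentially short, and for $\kappa=1$ it is empty. The RLT inequalities provide enough slack to overcome this. In this section $K=K_{C_R}$.

**Lemma 5.1.** *Let (9) hold. Put $\delta_0=1/(16n^2)$, and let $\tau=(1-\delta)\sigma$ be rational with $\delta_0\le\delta\le2\delta_0$. Apply Lemma 4.1 to $G_{-\tau E}$ on $K$ with $\varepsilon=\tau\delta_0/512$. Then the resulting point satisfies $\|\bar x-x^*\|\le\frac18$.*

*Proof.* For $Y\in K$ put $d=x-x^*$, $r=\|d\|^2$ and $t=\operatorname{trace}W$. We claim that

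$$
H\cdot(W+dd^T)\ge\sigma\big(r-t+8t^2/n^2\big). \tag{10}
$$

If $t=0$, this follows from (9). Otherwise choose $i$ with $W_{ii}\ge t/n$, and put $w=We_i$ and $\omega=x_i(1-x_i)$. Then $0<W_{ii}\le\omega\le\frac14$.

We condition on $x_i$, as in lift-and-project methods [13]. The RLT inequalities show that both points

$$
x+\frac w{x_i}=\frac{Xe_i}{x_i},\qquad x-\frac w{1-x_i}=\frac{x-Xe_i}{1-x_i}
$$

lie in the box. So $d^1=d+w/x_i$ and $d^0=d-w/(1-x_i)$ lie in $T$. Moreover,

$$
x_i\,d^1(d^1)^T+(1-x_i)\,d^0(d^0)^T=dd^T+ww^T/\omega\preceq dd^T+W,
$$

because $ww^T\preceq W_{ii}W$. The matrix $H+\sigma E$ is positive semidefinite, and its quadratic form is at least $2\sigma\|\cdot\|^2$ on $T$. Hence

$$
(H+\sigma E)\cdot(W+dd^T)\ge2\sigma\big(r+\|w\|^2/\omega\big)\ge2\sigma\big(r+4t^2/n^2\big).
$$

Subtracting $\sigma(r+t)$ proves (10).

Now use Lemma 2.2 with $B=-\tau E$, and write $G=G_{-\tau E}$. Since $\lambda^*\ge0$,

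$$
2M(Y)\ge H\cdot(W+dd^T)+\tau(t-r),\qquad G(Y)-V=M(Y)+\tfrac\tau2r .
$$

We have $8t^2/n^2-\delta t\ge-\delta^2n^2/32\ge-\delta/256$. So (10) gives, on all of $K$,

$$
\frac{2M(Y)}\sigma\ge\delta r-\frac\delta{256},\qquad\frac{2(G(Y)-V)}\sigma\ge r-\frac\delta{256}. \tag{11}
$$

Lemma 4.1 provides a point $Y$ with $2M(Y)/\sigma\le\delta/256$ and $G(\bar Y)\le G(Y)$. At this point the first inequality of (11) gives $r\le1/128$. Therefore

$$
\frac{2(G(\bar Y)-V)}\sigma\le\frac{2M(Y)}\sigma+r\le\frac\delta{256}+\frac1{128}.
$$

The second inequality of (11), at $\bar Y$, now gives $\|\bar x-x^*\|^2\le(1+\delta)/128\le1/64$. □

Under Condition 2, take $\sigma$ to be the minimum of $d^THd$ over the unit vectors of $T$. By Lemma 2.1 and (4), we can compute rational numbers $\sigma_-,\sigma_+$ of polynomial size with $0<\sigma_-\le\sigma\le\sigma_+$.

**Algorithm 2.** MQP algorithm under the spectral condition.

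Step 1: For each $\tau=\sigma_+(1-\delta_0)^j$ with $j\ge1$ and $\tau\ge(1-2\delta_0)\sigma_-$, perform Steps 2 and 3, starting from the given instance.

Step 2: Compute $\bar x$ as in Lemma 5.1. Put $l_i=0$ if $\bar x_i\le\frac38$, $l_i=\frac12$ if $\bar x_i\ge\frac58$, and $l_i=\frac14$ otherwise. Replace $F(x)$ by $4\big(F(l+x/2)-F(l)\big)$.

Step 3: Repeat Step 2 until the current box, in the original coordinates, is small enough for rounding. Record the rounded point if it is feasible.

Step 4: Return the recorded point with the least original objective value.

**Theorem 5.2.** *If Condition 2 holds, then Algorithm 2 returns the unique optimal solution of (1) in polynomial time. It needs no input other than the data of (1).*

*Proof.* Step 1 lists polynomially many numbers, each of polynomial size. One of them lies in $[(1-2\delta_0)\sigma,(1-\delta_0)\sigma]$. Consider the run with this $\tau$.

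By Lemma 5.1, the box $l+[0,\frac12]^n$ contains $x^*$. The new objective has the same Hessian $Q$, and its gradient at $x^{**}=2(x^*-l)$ is $2\nabla F(x^*)$. If $x_i^*\in\{0,1\}$, then $x_i^{**}=x_i^*$. Otherwise the $i$-th partial derivative is zero. So $(x^{**},2\lambda^*)$ is a KKT pair of the new instance.

Its tangent cone is contained in $T$, and its Lagrangian Hessian is $H+2\Lambda^*\succeq H$. Thus (9) holds again with the same $\sigma$, and the argument can be repeated with the same $\tau$.

After $j$ repetitions, $x^*$ is confined to a box of side $2^{-j}$, and the size of the data is polynomial in the input size and $j$. By Lemma 2.1, $x^*$ has polynomial size, so polynomially many repetitions suffice for rounding. Hence $x^*$ is recorded. It is the unique optimal solution, so it is returned. □

**Example 1.** Let

$$
Q=\begin{pmatrix}-30&6&6\\6&-32&6\\6&6&-34\end{pmatrix},\qquad c=\begin{pmatrix}1\\2\\3\end{pmatrix},
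$$

with any partition $I,J$. All eight vertices are strict local minimizers of $F$ on the box. The point $x^*=(1,1,1)^T$ has $\lambda^*=(17,18,19)^T$. The matrix $H$ has diagonal entries 4 and off-diagonal entries 6. Its margin on $T$ is 4 and $\lambda_{\min}(H)=-2$, so $\kappa=\frac12$.

Hypothesis (2) fails for the cone $S_4+N_4$ used in [22]. Indeed, a function in that cone that vanishes at a positive point must lie in $S_4$, whereas $H$ is indefinite.

**Example 2.** Let $\Xi$ be drawn from the Gaussian orthogonal ensemble, scaled so that its extreme eigenvalues tend to $\pm2$, and rounded to precision $n^{-2}$. Montanari and Richard [17] and Bandeira, Kunisky and Wein [5, Theorem 3], respectively, proved the limits in probability

$$
\max_{d\ge0,\ \|d\|=1}d^T\Xi d\to\sqrt2,\qquad\max_{Z\succeq0,\ Z\ge0,\ \operatorname{trace}Z=1}\Xi\cdot Z\to2 .
$$

Choose a vertex $x^*$, a rational $\lambda^*\ge0$, and a fixed rational $\alpha$ with $1+1/\sqrt2<\alpha<2$. Put $\Sigma=\operatorname{Diag}(1-2x_i^*)$ and $H=\Sigma(\alpha E-\Xi)\Sigma$, and define $F$, up to a constant, by (3). Then

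$$
\kappa\to\frac{2-\alpha}{\alpha-\sqrt2}<1,
$$

so Algorithm 2 succeeds with probability tending to one.

On the other hand, (2) fails with probability tending to one for $C=S_{n+1}+C_R$, which contains $S_{n+1}+N_{n+1}$. To see this, use the variables $d=\Sigma(x-x^*)\in[0,1]^n$. The function $d^T(\alpha E-\Xi)d$ and its gradient vanish at $0$. So the only RLT products that could occur in a representation of it are the $d_id_j$. Then $\alpha E-\Xi\in S_n+N_n$, and the second maximum above would be at most $\alpha$.

## 6. Sharpness of the solvable conditions

The reductions below use a polytope in which every feasible direction from a hidden vertex is widely spread. Hardness of approximation for quadratic programs and norm maximization over polytopes is known [6, 7, 9]. We need control of the whole tangent cone, so we give a direct construction. Its ingredients are the low-degree extension used in proof checking [4] and the lifting of Sherali and Adams [21].

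**Lemma 6.1.** *From a 3-CNF formula $\varphi$ one can construct, in polynomial time, a set $\mathcal U$ of $m$ blocks, a set of labels for each block, and homogeneous linear equations with coefficients in $\{0,\pm1\}$ in variables $y_{u,a}$, where $a$ is a label of the block $u$. Let $\mathcal P$ be the set of nonnegative solutions with $\sum_ay_{u,a}=1$ for all $u$. Then:*

(i) *the 0-1 points of $\mathcal P$ correspond bijectively to the satisfying assignments, which can be read from them;*

(ii) *if $y\in\mathcal P$ and $\|y\|^2>\frac{35}{36}m$, then $\mathcal P$ has a 0-1 point on whose support $y>\frac12$.*

*Proof.* Let $\nu=\max\{4,\text{number of variables},\text{number of clauses}\}$. Put $h=\lceil\sqrt{\log_2\nu}\,\rceil$, let $s$ be the least integer with $h^s\ge\nu$, and choose a prime $q\in[2hs,4hs]$. Then $s\le h^2$ and $q\le h^5$. Hence $q^s\le(h\nu)^5$ and $q^h\le2^{5h^2}\le\nu^{20}$.

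Place the variables of $\varphi$ at distinct points of the grid $\{0,\dots,h-1\}^s\subset\mathbb F_q^s$. There are three kinds of blocks.

- Each *point* of $\mathbb F_q^s$ is a block. Its labels are $0,1$ if it carries a variable, only $0$ if it is another grid point, and all elements of $\mathbb F_q$ otherwise.
- Each axis-parallel *line* is a block. Its labels are the polynomial functions of degree less than $h$ on the line whose value at each point is a label of that point.
- Each *clause* is a block. Its labels are the assignments to its variables that satisfy it.

For each line or clause $u$, each point $v$ in it, and each label $a'$ of $v$, impose

$$
y_{v,a'}=\sum_{a:\,a(v)=a'}y_{u,a}.
$$

The construction has polynomial size. By interpolation in one coordinate at a time, each function on the grid has exactly one extension of degree less than $h$ on all axis-parallel lines. This proves (i).

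For (ii), let $\Delta_u=1-\sum_ay_{u,a}^2$. This is the probability that two independent labels drawn from $y_{u,\cdot}$ differ. There are at most $q^s$ lines and at most $q^s$ clauses, so the points make up at least a third of the blocks. The average $\bar\Delta$ of $\Delta_v$ over the points is therefore less than $1/12$.

Two different labels of a line $u$ agree at fewer than $h$ points. So for every point $v\in u$,

$$
\Delta_v\le\Delta_u\le(1-h/q)^{-1}\operatorname{avg}_{v'\in u}\Delta_{v'} .
$$

Applying this in the $s$ directions in turn gives $\Delta_v\le(1-h/q)^{-s}\bar\Delta\le2\bar\Delta$ for every point. It follows that $\Delta_u\le4\bar\Delta$ for lines. By a union bound, $\Delta_u\le6\bar\Delta$ for clauses.

Thus $\Delta_u<\frac12$ for every block, and every block has a label of weight greater than $\frac12$. By the equations, these labels agree on common points. They form the required 0-1 point. □

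**Lemma 6.2.** *Fix $0<\varepsilon<1$. From $\varphi$ one can construct, in polynomial time, an integer $m_0\ge1/\varepsilon$ and a system $Az=b$ with entries in $\{0,\pm1\}$ such that:*

(i) *each satisfying assignment gives a 0-1 solution $z^*$ with $\|z^*\|^2=m_0$, from which it can be read;*

(ii) *if $\varphi$ has exactly one satisfying assignment and $\Omega$ is the support of $z^*$, then every solution $z\ge0$ satisfies*
$$
\sum_{i\notin\Omega}z_i^2\le\varepsilon\sum_{i\in\Omega}(1-z_i)^2;
$$

(iii) *if $\varphi$ is unsatisfiable, then every $(z_0,z)\ge0$ with $Az=z_0b$ satisfies $\|z\|^2\le\varepsilon m_0z_0^2$.*

*Proof.* Put $\gamma=35/36$. Choose a constant $k$ with $\sum_{j=1}^k\gamma^{k-j}/j\le\varepsilon$; this is possible because the sum tends to zero. Then $\gamma^k\le\varepsilon$, and $m_0:=m^k\ge k\ge1/\varepsilon$.

There is one variable $z(\omega_1,\dots,\omega_k)$ for each $k$-tuple of block–label pairs. The equations say:

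1. $z$ is invariant under permutations of the $k$ positions.
2. $z$ vanishes on tuples that give two different labels to the same block.
3. Each vector $z(\omega_1,\dots,\omega_{k-1},\cdot)$ satisfies the equations of Lemma 6.1 and has the same sum on every block.
4. For each $k$-tuple of blocks, the sum of $z$ over its labelings is one.

The $k$-th tensor power of a 0-1 point of $\mathcal P$ is a solution, which proves (i).

Let $z\ge0$ be a solution, and put $z^{(k)}=z$. Define $z^{(j-1)}$ by summing $z^{(j)}$ over the last label. By equation 3, the result does not depend on the last block. Using symmetry, each $z^{(j)}$ again satisfies equations 1–4, and $z^{(0)}=1$.

Let $\omega$ be a $(j-1)$-tuple. If $z^{(j-1)}(\omega)=0$, then $z^{(j)}(\omega,\cdot)=0$. Otherwise

$$
y^\omega=z^{(j)}(\omega,\cdot)/z^{(j-1)}(\omega)\in\mathcal P,
$$

and by equation 2, $y^\omega$ gives weight one to each pair occurring in $\omega$.

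If $\varphi$ is unsatisfiable, then $\|y^\omega\|^2\le\gamma m$ by Lemma 6.1. So $\|z^{(j)}\|^2\le\gamma m\|z^{(j-1)}\|^2$, and $\|z\|^2\le\varepsilon m_0$. Scaling gives (iii) for $z_0>0$. If $z_0=0$, then the homogeneous form of equation 4 forces $z=0$.

For (ii), call a pair *wrong* if it is outside the support of the unique 0-1 point of $\mathcal P$. If $\omega$ contains a wrong pair, then $y^\omega$ gives weight zero to the right label of that block. So $\|y^\omega\|^2\le\gamma m$ by Lemma 6.1(ii). Put

$$
\Phi_j=m^{-j}\sum_{\omega\text{ contains a wrong pair}}z^{(j)}(\omega)^2,\qquad\Psi=m^{-k}\sum_{i\in\Omega}(1-z_i)^2 .
$$

For $\mathbf u\in\mathcal U^j$, let $\pi_i(\mathbf u)$ be the total $z^{(j)}$-weight of the labelings of $\mathbf u$ that are wrong in position $i$ only. Split the sum $\Phi_j$ according to whether the first $j-1$ positions contain a wrong pair. This gives

$$
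\Phi_j\le\gamma\Phi_{j-1}+\operatorname{avg}_{\mathbf u}\pi_j(\mathbf u)^2 .
$$

By symmetry,

$$
\operatorname{avg}_{\mathbf u}\pi_j^2=\frac1j\operatorname{avg}_{\mathbf u}\sum_{i\le j}\pi_i^2\le\frac1j\operatorname{avg}_{\mathbf u}\Big(\sum_{i\le j}\pi_i\Big)^2\le\frac\Psi j .
$$

For the last inequality, extend $\mathbf u$ to a $k$-tuple in any way. Then $\sum_i\pi_i(\mathbf u)$ is at most the total weight of the labelings of the extension that contain a wrong pair.

Since $\Phi_0=0$, we obtain $\Phi_k\le\Psi\sum_{j\le k}\gamma^{k-j}/j\le\varepsilon\Psi$. This is (ii). □

We use Hoffman's error bound in the following form, which follows from [20, Theorem 10.5]. Let $A$ have $n$ columns and entries in $\{0,\pm1\}$, and let $T$ be an orthant. For $d\in T$, the Euclidean projection $d'$ of $d$ onto $T\cap\ker A$ satisfies

$$
\|d-d'\|\le\chi\|Ad\|,\qquad\chi=n^{n+2}. \tag{12}
$$

Also $\|d'\|\le\|d\|$, because we project onto a convex cone.

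**Theorem 6.3.** *Unless NP = RP, the following statements hold, both for purely binary and for purely continuous instances.*

(i) *For every fixed $\kappa_0>1$, no polynomial-time algorithm finds the optimal solution of all instances that satisfy the second order strong solvability condition with $\kappa\le\kappa_0$.*

(ii) *Theorem 4.2 becomes false if the factor 2 in Condition 1(b) is replaced by any fixed number in $(0,2)$, even for $B=-E$ and $C=\{0\}$.*

*Proof.* Let $\varphi$ have exactly one satisfying assignment, and fix $0<\varepsilon<\frac15$. With the system of Lemma 6.2, define, up to a constant,

$$
F(z)=2\chi^2\|Az-b\|^2-\tfrac12\|z\|^2 .
$$

This instance has polynomial size. Since $\nabla F(z^*)=-z^*$, the point $z^*$ is a KKT solution with $\lambda^*=z^*$, for any partition $I,J$. Its Lagrangian Hessian is

$$
H=4\chi^2A^TA-E+2\Lambda^*\succeq-E .
$$

Write $d_{\bar\Omega}$ for the part of $d$ outside $\Omega$. If $d\in T\cap\ker A$, then $z^*+\theta d$ is a nonnegative solution for small $\theta>0$. Lemma 6.2(ii) then gives $\|d_{\bar\Omega}\|^2\le\varepsilon\|d\|^2$. By (12), every $d\in T$ satisfies

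$$
\|d_{\bar\Omega}\|^2\le2\varepsilon\|d\|^2+2\chi^2\|Ad\|^2 .
$$

Consequently, for all $d\in T$,

$$
d^THd=4\chi^2\|Ad\|^2+\|d\|^2-2\|d_{\bar\Omega}\|^2\ge(1-4\varepsilon)\|d\|^2 .
$$

So $z^*$ is the unique optimal solution and $\kappa\le1/(1-4\varepsilon)$. Moreover, with $B=-E$ and $P=H+E\succeq0$, part (a) of Condition 1 holds and

$$
d^T\big(P+(2-5\varepsilon)B\big)d\ge\varepsilon\|Bd\|^2\qquad(d\in T).
$$

For sufficiently small $\varepsilon$, an algorithm contradicting (i) or (ii) would thus find the satisfying assignment of $\varphi$ in polynomial time. By the theorem of Valiant and Vazirani [23], doing this for all uniquely satisfiable 3-CNF formulas implies NP = RP. □

In particular, the second order strong solvability condition by itself does not give a polynomial-time solvable class, unless NP = RP. The coefficients in this reduction have polynomially many bits but are not polynomially bounded.

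**Theorem 6.4.** *Assume P ≠ NP. For every computable cone $C$ and every fixed $\kappa_0>0$, there are instances with $\kappa\le\kappa_0$ that satisfy Condition 1 with $B=-E$ and $\mu=1$, but for which no KKT pair satisfies (2). They may be taken purely binary or purely continuous.*

*Proof.* We may assume $0\in C$. Fix $\varepsilon\le1/24$ with $8\varepsilon/(1-8\varepsilon)\le\kappa_0$. For an arbitrary 3-CNF formula, use the variables $x=(z_0,z)$ and the matrix $\hat A=(-b,A)$. Let $\chi$ be the constant of (12) for $\hat A$, and define

$$
F(x)=m_0\chi^2\|\hat Ax\|^2+\frac{m_0}4z_0^2-\frac12\|z\|^2 .
$$

If the formula is satisfiable, then $F(1,z^*)=-m_0/4\le-\frac14$.

Suppose it is unsatisfiable. Take $x^*=0$ and $\lambda^*=0$, so that $H=Q\succeq-E$. Let $d=(z_0,z)\ge0$, let $d'=(z_0',z')$ be its projection as in (12), and put $\xi=\|d-d'\|$. Lemma 6.2(iii) and $\varepsilon m_0\ge1$ give $\|d'\|\le\sqrt{2\varepsilon m_0}\,z_0'$. Hence $\|d\|\le\sqrt{2\varepsilon m_0}\,(z_0+2\xi)$, and

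$$
\|d\|^2\le8\varepsilon\Big(\frac{m_0}2z_0^2+2m_0\xi^2\Big)\le8\varepsilon\big(d^THd+\|z\|^2\big).
$$

Therefore $d^THd\ge(\frac1{8\varepsilon}-1)\|d\|^2$ on $T$. So $\kappa\le\kappa_0$, and Condition 1 holds with $B=-E$, $P=H+E$ and $\mu=1$.

A KKT pair satisfying (2) is optimal, so here it must be $(0,0)$. Then (2) says $F\in C$, which implies $\min_{K_C}G_0=0$. If this held for all unsatisfiable formulas, we could decide satisfiability by computing $\min_{K_C}G_0$ within $\frac18$, using Lemma 4.1. This contradicts P ≠ NP. □

**Remark 3.** When $x^*$ is a vertex, adding $\sum_i\rho_ix_i(1-x_i)$ with $\rho_i\ge0$ changes neither $x^*$ nor $H$. For large $\rho_i$ it makes every vertex a strict local minimizer with nonzero inward derivatives. So the instances of Theorem 6.4 and Example 2 can also be chosen so that $F$ violates the Minty condition on the box.

## 7. Conclusion

We extended the conic recovery theorem of [22] from an exact convex relaxation to a nonconvex lifted reformulation. Given $B$ and a margin, only $H-B$ has to be certified, and the multiplier is recovered exactly in polynomial time. Unless NP = RP, the factor 2 in the accompanying copositivity inequality cannot be lowered.

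Under the second order strong solvability condition, the class $\kappa\le\kappa_0$ is solvable in polynomial time exactly when $\kappa_0\le1$, again unless NP = RP. If P ≠ NP, the solvable side is not covered by any computable cone.

Our algorithms rely on the ellipsoid method, and we make no claim about their practical speed. We leave open whether Theorem 6.3 holds for polynomially bounded coefficients.
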